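# The Cost of Restricting Kernel Robust Tests to the Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust hypothesis testing with Wasserstein uncertainty sets, the least favorable distributions can be taken to live on the training samples. The same restriction is used, without a guarantee, for uncertainty sets defined by the maximum mean discrepancy (MMD). This paper determines its cost. Let $\Lambda_m$ be the factor by which the radius must be enlarged so that the restricted problem bounds the true minimax error for all training sets of size at most $m$. The restriction is always exact if and only if the squared kernel distance is a resistance metric. On every compact sample space of dimension at most two, some kernel has $\Lambda_m\le 1+\epsilon$ for all $m$. In dimension $d\ge3$ every kernel fails: the restricted error can be near $0$ while the true error is near $1/2$, and $\Lambda_m$ grows faster than $m^{(d-3)/(2d-2)}$. This exponent is optimal. The exact order of $\Lambda_m$ is found for all kernels $\exp(-|x-y|^\rho/2\sigma^2)$. For the Laplacian kernel it is $1$ on the line, $\log m$ in the plane, and $m^{(d-2)/(2d-2)}$ for $d\geq3$. For the Gaussian kernel no finite factor suffices.

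## I. Introduction

A robust test must control its errors over two sets of distributions. Since Huber [2], such tests have been designed by finding a pair of least favorable distributions (LFDs). In the data-driven setting, the sets are balls around the empirical distributions of training samples, and the search for LFDs is infinite-dimensional. For Wasserstein balls, Xie, Gao and Xie [3, Lemma 2] showed that it suffices to search among distributions on the training samples. This gives a convex program whose size does not depend on the dimension of the data.

Sun and Zou [1] proposed MMD balls, whose radii can be chosen independently of the dimension. They approximate the LFDs on auxiliary support points. Their error bound uses a net of the sample space, as does the bound in [4] for moment constraints, and such a net is exponentially large in the dimension. In the 20-dimensional experiment of [1, Section V-B], the training samples are used as the support instead. Staib and Jegelka [5, Section 5] make the same restriction in distributionally robust optimization and observe that it weakens the adversary. Sampled supports are also used in [6]. The recent paper [7] notes that implementations with finitely many constraints neither certify feasibility on the whole domain nor bound the discretization error.

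We ask whether the Wasserstein support theorem has an MMD counterpart. For which kernels do the LFDs live on the training samples? When they do not, can a better kernel or a larger radius compensate?

Through duality, these questions concern extending a function that is nonnegative on the samples to one that is nonnegative everywhere. The closest analytic result is that of Bourdaud and Meyer [8]: taking positive parts is bounded on the Sobolev space $H^s$ for $0\le s<3/2$, and this threshold is sharp. Nonnegative interpolation in $C^r$ norms is studied in [9]. Positivity of kernel interpolation weights was studied by Matheron [10], and resistance metrics are treated by Kigami [11]. We are not aware of an earlier bound on the cost of this restriction, or of an obstruction that applies to all kernels.

### A. Main Contributions

We first characterize the kernels for which the restriction is exact (Theorem 1).

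We then locate the dimension at which the restriction breaks down. In dimension three or more it fails for every continuous characteristic kernel, with no smoothness or translation invariance assumed (Theorem 2). In dimension at most two, a suitable kernel makes it almost exact (Theorem 3).

Finally, we determine the cost up to constant factors for the radial basis function (RBF) kernels considered in [1] (Theorem 4). This shows that the exponent in Theorem 2 cannot be improved.

### B. Paper Organization

Section II defines the cost and gives the dual problem. Section III treats exactness, Section IV arbitrary kernels, and Section V the RBF kernels. Section VI concludes. The longer proofs and the classical results they use are in the appendices.

## II. Preliminaries and Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathcal P$ be the set of its probability measures. We write $\dim\mathcal X$ for the covering dimension, which equals $d$ if $\mathcal X$ has nonempty interior. Put $Pf=\int f\,dP$ and $f_\pm=\max(\pm f,0)$. The letters $c,C$ denote positive constants when they appear in estimates.

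### A. Maximum Mean Discrepancy

A *kernel* $k$ is always continuous, positive definite and characteristic. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), and let $K=\max_xk(x,x)$. For a signed measure $\zeta$, put $\mu_\zeta=\int k(x,\cdot)\,d\zeta(x)$ and $\|\zeta\|=\|\mu_\zeta\|_{\mathcal H}$. The MMD is $\|P-Q\|$. The condition $k\geq0$ of [1] can be arranged by adding a constant, which leaves the MMD unchanged.

On $\mathcal F=\mathcal H+\mathbb R$ define the Hilbert seminorm
$$[f]=\min\{\|F\|_{\mathcal H}: F\in\mathcal H,\ F-f\text{ is constant}\}.$$
Then $|Pf-Qf|\le[f]\,\|P-Q\|$. The characteristic property says that no nonzero signed measure annihilates $\mathcal F$. Equivalently, $\mathcal F$ is dense in $C(\mathcal X)$.

### B. Problem Setup

Let $Q_0,Q_1$ be the empirical distributions of two training sequences of equal length, with repetitions allowed. Let $S$ be the set of all training points. The uncertainty sets are $\mathcal P_l=\{P\in\mathcal P:\|P-Q_l\|\le\theta\}$. Following [1], we call $\theta>0$ *admissible* if $2\theta<\|Q_0-Q_1\|$.

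With $\operatorname{ov}(P_0,P_1)=\int\min(dP_0,dP_1)$, define
$$g(\theta)=\sup_{P_l\in\mathcal P_l}\operatorname{ov}(P_0,P_1),\qquad g_S(\theta)=\max_{P_l\in\mathcal P_l,\ P_l(S)=1}\operatorname{ov}(P_0,P_1).$$
The minimax Bayes error for one observation is $g(\theta)/2$ [1, Proposition 1]. The restricted program reports $g_S(\theta)/2$. We always have $g_S\le g$, with equality exactly when LFDs can be chosen on $S$.

**Definition 1.** The *inflation factor* $\Lambda_m=\Lambda_m(k)$ is the least $L\ge1$ such that
$$g(\theta)\le g_S(L\theta)$$
for all training sequences of length at most $m$ and all admissible $\theta$. It is $\infty$ if no such $L$ exists. Put $\Lambda=\sup_m\Lambda_m$.

The function $g_S$ is concave, nondecreasing and nonnegative. Hence a finite infimum over $L$ is attained, and then $g_S\le g\le\Lambda_mg_S$.

### C. Dual Certificates

A pair $(u,v)\in\mathcal F^2$ is *feasible on* $A\subset\mathcal X$ if $u\ge0$, $v\ge0$ and $u+v\ge1$ on $A$. Let
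$$J_\theta(u,v)=Q_0u+Q_1v+\theta([u]+[v]).$$
The next lemma is a form of the duality in [6] and [1, Lemma 1].

**Lemma 1.** The value $g_S(\theta)$ is the infimum of $J_\theta$ over pairs feasible on $S$. If $(u,v)$ is feasible on $\mathcal X$, then $g(\theta)\le J_\theta(u,v)$, and the test $\min(u,1)$ has worst-case Bayes error at most $J_\theta(u,v)/2$.

Upper bounds on $\Lambda_m$ come from repairing a dual pair away from $S$.

**Lemma 2.**

1. Let $M\geq1$. If $f_+\in\mathcal F$ and $[f_+]\le M[f]$ for every $f\in\mathcal F$, then $\Lambda\le M^2$.
2. Suppose that whenever $1\le|S|\le2m$ and $f\in\mathcal F$ is nonnegative on $S$, some $h\in\mathcal F$ satisfies $h\ge f_-$ on $\mathcal X$, $h=0$ on $S$, and $[h]\le E[f]$. Then $\Lambda_m\le1+2E$.

Both lemmas are proved in Appendix B.

## III. Kernels for Which the Restriction Is Exact

For a nonempty finite set $S$, write the orthogonal projection of $k(x,\cdot)$ onto the affine hull of $\{k(y,\cdot):y\in S\}$ as $\sum_{y\in S}w_y(x)k(y,\cdot)$, where $\sum_yw_y(x)=1$. The $w_y(x)$ are the ordinary kriging weights.

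A *resistance metric* is a function of two points whose restriction to each finite set is the effective resistance of a connected electrical network on that set [11].

**Theorem 1.** The following are equivalent:

1. $\Lambda=1$.
2. The weights $w_y(x)$ are nonnegative for all $S$, $x$ and $y$.
3. $\|\delta_x-\delta_y\|^2$ is a resistance metric.

In this case, for every $n$, each test on $S^n$ extends to $\mathcal X^n$ so that its two worst-case errors over the full balls equal those over the restricted balls.

The equivalence of 2 and 3 is standard network theory. The new part is their equivalence with 1. See Appendix C.

The Laplacian kernel on the line is an example. Its squared RKHS norm on $\mathbb R$ is a positive combination of $\int F^2$ and $\int (F')^2$. Composing $F$ with
$$\tau_a(t)=\max(t,a)-\max(0,a),\qquad a\in\mathbb R, \tag{1}$$
increases neither integral. Since $\tau_aF$ and $(F-a)_+$ differ by a constant, Lemma 2 gives $\Lambda=1$.

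## IV. The Dimension Threshold for Arbitrary Kernels

### A. Dimension Three and Above

We first turn two nearby distributions into an unfavorable training set.

**Lemma 3.** Suppose $\Lambda_m<\infty$. Let $P,P'\in\mathcal P$, and let $f\in\mathcal F$ be nonnegative $P$-almost surely. If $P,P'$ are empirical distributions of $m$ points, then
$$P'f_-\le3\Lambda_m[f]\,\|P-P'\|. \tag{2}$$
In general,
$$P'f_-\le3\Lambda_m[f]\Big(\|P-P'\|+2\sqrt{K/m}\Big). \tag{3}$$

*Proof.* For (2), put $\theta=\|P-P'\|$, which we may assume positive. Let $f$ attain its maximum $M\ge0$ at $x^*$. If $M=0$, then $P'f_-=Pf-P'f\le\theta[f]$.

Suppose $M>0$. Take $Q_0=P$, and obtain $Q_1$ from $P'$ by moving all points with $f<0$ to $x^*$. Let $\eta$ be the mass moved. Then
$$Q_1f-Q_0f\ge P'f_-+\eta M-\theta[f]. \tag{4}$$
If $\theta$ is not admissible, the left side is at most $2\theta[f]$, and (2) follows.

Otherwise, note that $g(\theta)\ge\operatorname{ov}(P',Q_1)\ge1-\eta$ and that $(f/M,1-f/M)$ is feasible on $S$. Lemma 1 and (4) give
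$$1-\eta\le g_S(\Lambda_m\theta)\le1-\eta-\frac{P'f_--(2\Lambda_m+1)\theta[f]}{M}.$$
This proves (2).

For (3), apply (2) to $m$ independent samples from each distribution and take expectations. Each empirical distribution is within $\sqrt{K/m}$ of its source in expected MMD. ∎

The map $x\mapsto k(x,\cdot)$ may be very rough. The next lemma shows that its averages over suitable level sets nevertheless have $(D-1)/2$ derivatives in dimension $D$. We obtain this by applying the classical smoothing property of the Radon transform [12] to the feature map.

**Lemma 4.** Let $3\le D\le\dim\mathcal X$ be an integer, and let $k$ be any kernel. There are $f\in\mathcal F$ and distributions $R_t$, $|t|\le1$, such that $f=t$ holds $R_t$-almost surely and the following is true. If finitely many reals $c_j,t_j$ satisfy $\sum_jc_jt_j^a=0$ for all integers $0\le a\le(D-1)/2$, then
$$\inf_{|t|\le1/2}\Big\|\sum_jc_jR_{t+t_j\ell}\Big\|=o\big(\ell^{(D-1)/2}\big)\qquad(\ell\downarrow0).$$

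Appendix D contains the proof.

**Theorem 2.** Let $D=\dim\mathcal X\ge3$, and let $k$ be any kernel.

1. For each $\epsilon\in(0,1)$ there are $P_0^\circ,P_1^\circ\in\mathcal P$ and $\theta>0$ with the following property. If the training samples are drawn independently from $P_0^\circ$ and $P_1^\circ$, then almost surely, for all large $m$, we have $P_l^\circ\in\mathcal P_l$, the radius $\theta/\epsilon$ is admissible, and
$$g(\theta)\ge1-\epsilon,\qquad g_S(\theta/\epsilon)\le\epsilon.$$
2. As $m\to\infty$,
$$\Lambda_m\big/m^{(D-3)/(2D-2)}\longrightarrow\infty .$$

*Proof.* 1) Apply Lemma 4 in dimension three, and put
$$P_0^\circ=R_t,\qquad P_1^\circ=R_{t+\epsilon\ell},\qquad P'=(1-\epsilon)R_{t+\epsilon\ell}+\epsilon R_{t-(1-\epsilon)\ell}.$$
The coefficients of $P'-P_0^\circ$ have vanishing moments of orders zero and one. We can therefore choose $t=t(\ell)$ so that
$$\theta:=\|P'-P_0^\circ\|+\ell^2=o(\ell).$$
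Fix $\ell$ so small that $2\theta[f]\le\epsilon^3\ell$.

Almost surely, $\|Q_l-P_l^\circ\|\le\ell^2$ for all large $m$. Then $P_0^\circ,P'\in\mathcal P_0$ and $P_1^\circ\in\mathcal P_1$, so $g(\theta)\ge\operatorname{ov}(P',P_1^\circ)\ge1-\epsilon$.

The function $u=(f-t)/(\epsilon\ell)$ equals $0$ on the null samples and $1$ on the alternative samples. Hence
$$g_S(\theta/\epsilon)\le J_{\theta/\epsilon}(u,1-u)=\frac{2\theta[f]}{\epsilon^2\ell}\le\epsilon.$$
Also $\|Q_0-Q_1\|\ge\epsilon\ell/[f]>2\theta/\epsilon$.

2) Apply Lemma 4 in dimension $D$. Fix an integer $r>(D-1)/2$, and put
$$P=2^{1-r}\sum_{j\text{ odd}}\binom rjR_{t+j\ell},\qquad P'=2^{1-r}\sum_{j\text{ even}}\binom rjR_{t+j\ell}. \tag{5}$$
Their difference is an $r$-th finite difference. Thus $\|P-P'\|=o(\ell^{(D-1)/2})$ for suitable $t=t(\ell)$.

The function $f-t-\ell$ is nonnegative $P$-almost surely, and its negative part has $P'$-mean $2^{1-r}\ell$. Take $\ell=Tm^{-1/(D-1)}$ with $T>0$ fixed. By (3),
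$$2^{1-r}Tm^{-1/(D-1)}\le3\Lambda_m[f]\big(2\sqrt K+o(1)\big)m^{-1/2}.$$
Since $T$ is arbitrary, the claim follows. ∎

Part 1 says that the restricted program can report an almost perfect test when no test does appreciably better than a coin toss in the worst case.

### B. Dimension Two and Below

**Theorem 3.** If $\dim\mathcal X\le2$, then for every $\epsilon>0$ some kernel on $\mathcal X$ has $\Lambda\le1+\epsilon$.

*Proof sketch.* On $H^{1+\nu}(\mathbb R^2)$, the truncations (1) are bounded by a constant that tends to one as $\nu\downarrow0$. We write $\mathcal X$ as an inverse limit of polyhedra of dimension at most two and put this norm on each simplex. Successive polyhedra are coupled by squared differences, which truncation can only decrease. Lemma 2 then applies. Appendix E gives the full proof.

Consequently, **a compact sample space admits a kernel with bounded inflation factor if and only if its dimension is at most two.**

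## V. Sharp Rates for RBF Kernels

In this section $\mathcal X$ has nonempty interior and
$$k(x,y)=\exp\big(-|x-y|^\rho/2\sigma^2\big),\qquad 0<\rho\le2.$$
Constants may depend on $\mathcal X,\rho,\sigma$. For $N\ge2$, define
$$E_N=\begin{cases}1,&d+\rho<3,\\ \log N,&d+\rho=3,\\ N^{(d+\rho-3)/(2d-2)},&d+\rho>3.\end{cases}$$

**Theorem 4.** If $0<\rho<2$, then $cE_m\le\Lambda_m\le CE_m$ for all $m\ge2$. If $\rho=2$, then $\Lambda_2=\infty$.

The upper bound rests on the following estimate, which needs no assumption on the positions of the points.

**Lemma 5.** Let $0<\rho<2$ and $1\le|S|\le N$. If $f\in\mathcal F$ is nonnegative on $S$, then some $h\in\mathcal F$ satisfies $h\ge f_-$ on $\mathcal X$, $h=0$ on $S$, and $[h]\le CE_N[f]$.

The correction $h$ is built from bumps on cubes that are close both to $S$ and to the zero set of $f$. Where $f$ is nearly affine, this zero set behaves like a hypersurface, which explains the factor $d-1$ in the exponent. Appendices F and G prove Lemma 5 and Theorem 4.

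Letting $\rho\downarrow0$ and comparing with Theorem 2 gives the best exponent over all kernels.

**Corollary 1.** If $d\ge3$ and $\mathcal X$ has nonempty interior, then
$$\inf_k\ \limsup_{m\to\infty}\frac{\log\Lambda_m(k)}{\log m}=\frac{d-3}{2d-2}.$$

## VI. Conclusion

The Wasserstein support theorem carries over exactly to the kernels that induce resistance metrics. It can be recovered up to a constant factor in the radius precisely in dimension at most two. In higher dimensions, the best growth exponent is $(d-3)/(2d-2)$. This tends to $1/2$ with $d$, so the required enlargement cancels almost all of the dimension-free rate $m^{-1/2}$ that motivates MMD balls.

These are worst-case statements over training sets, as is the Wasserstein theorem. They are consistent with the convergence results of [1], which use auxiliary points, and with its experiments. The typical cost for samples from fixed smooth densities is not determined here.

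## Appendix A: Useful Lemmas

We use the following classical results.

**(A1) Stable values** [15, Theorem VI.2]. If $\dim\mathcal X\ge D$, there are a continuous map $\Phi:\mathcal X\to\mathbb R^D$ and $\delta>0$ such that every continuous map uniformly within $\delta$ of $\Phi$ takes the value $0$.

**(A2) Freudenthal's theorem** [16, Section 1.13]. A compact metric space of dimension at most $D$ is an inverse limit of compact polyhedra of dimension at most $D$, with piecewise linear bonding maps.

**(A3) Fractional Hardy inequality** [17, Chapter 1, Section 11]. For $v\in H^{1/4}(0,1)$,
$$\int_0^1|v(x)|^2\min(x,1-x)^{-1/2}dx\le C\|v\|_{H^{1/4}(0,1)}^2.$$

**(A4) RBF spaces.** For $0<\rho<2$, the Fourier transform of $\exp(-|x|^\rho/2\sigma^2)$ is comparable to $(1+|\xi|)^{-d-\rho}$ [18]. Hence $\mathcal H$ is the space of restrictions of $H^{(d+\rho)/2}(\mathbb R^d)$ to $\mathcal X$, with an equivalent norm [19, Chapter 10].

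We also use the following inequality for $0<s<r$:
$$\Big\|\sum_{j\ge0}h_j\Big\|_{H^s}^2\le C\sum_{j\ge0}\Big(2^{2js}\|h_j\|_2^2+2^{2j(s-r)}\|h_j\|_{H^r}^2\Big). \tag{6}$$
It follows from Cauchy–Schwarz on the Fourier side, because
$$\sum_{j\geq0}\big(2^{2js}+2^{2j(s-r)}(1+|\xi|^2)^r\big)^{-1}\le C(1+|\xi|^2)^{-s}.$$

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose $(u,v)$ is feasible on a set that carries $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_1$. The test $\phi=\min(u,1)$ satisfies $0\le\phi\le u$ and $0\le1-\phi\le v$ there. Hence
$$\operatorname{ov}(P_0,P_1)\le P_0\phi+P_1(1-\phi)\le P_0u+P_1v\le J_\theta(u,v).$$
This proves all the upper bounds.

The quantity $\inf_{u\in\mathcal F}\{Qu-Pu+\theta[u]\}$ equals $0$ if $\|P-Q\|\le\theta$, and $-\infty$ otherwise. Sion's minimax theorem therefore gives
$$g_S(\theta)=\inf_{u,v\in\mathcal F}\Big\{J_\theta(u,v)+\max_{P_0,P_1}\big(\operatorname{ov}(P_0,P_1)-P_0u-P_1v\big)\Big\},$$
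where the maximum is over all distributions on $S$.

The expression in braces is unchanged by adding constants to $u$ and $v$. Normalize $\min_Su=\min_Sv=0$. Testing with Dirac measures shows that the maximum is at least $a=(1-\min_S(u+v))_+$. The expression is thus at least $J_\theta(u+a,v)$, and $(u+a,v)$ is feasible on $S$. ∎

*Proof of Lemma 2.* Let $(u,v)$ be feasible on $S$. By Lemma 1, it suffices to make it feasible on $\mathcal X$ without changing it on $S$, while multiplying $[u]+[v]$ by at most the stated factor. An arbitrarily small additive loss is harmless.

1) First replace $u,v$ by $u_+,v_+$, at the cost of a factor $M$. For this new pair and $a\in(0,1)$, put
$$h=(1-u-v)_+,\qquad u'=u+ah,\qquad v'=v+(1-a)h.$$
The pair $(u',v')$ is feasible on $\mathcal X$ and agrees with $(u,v)$ on $S$. Consider the identity
$$\frac{[u]^2}{a}+\frac{[v]^2}{1-a}=[u+v]^2+\frac{[(1-a)u-av]^2}{a(1-a)}.$$
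Passing to $(u',v')$ preserves the last term. Also $u'+v'=1+(u+v-1)_+$, so $[u'+v']\le M[u+v]$. Therefore
$$([u']+[v'])^2\le\frac{[u']^2}{a}+\frac{[v']^2}{1-a}\le M^2\Big(\frac{[u]^2}{a}+\frac{[v]^2}{1-a}\Big).$$
The infimum of the right side over $a$ is $M^2([u]+[v])^2$. This step costs a second factor $M$.

2) Let $h_1,h_2,h_3$ be the assumed corrections for $u$, $v$ and $u+v-1$. Use the pair $(u+h_1+h_3,\ v+h_2)$. ∎

## Appendix C: Proof of Theorem 1

**2 implies 1.** The formula $W(x,\cdot)=\sum_yw_y(x)\delta_y$ defines a Markov kernel into $S$ that fixes each point of $S$. The embedding of $PW$ is the projection of $\mu_P$ onto an affine space containing $\mu_{Q_0}$ and $\mu_{Q_1}$. Thus $\|PW-Q_l\|\le\|P-Q_l\|$. Markov kernels do not decrease the overlap, so $g=g_S$.

A test $\phi$ on $S^n$ extends to $W^{\otimes n}\phi$. The mean of this extension under $P^n$ is the mean of $\phi$ under $(PW)^n$, which proves the last assertion of the theorem.

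**1 implies 2.** Suppose $w_a(x)<0$ for some $S$, $a\in S$ and $x\notin S$. Then $|S|\ge2$. Let $Z$ be the Euclidean space of signed measures of total mass zero on $S$, with norm $\|\cdot\|$. Let $\zeta\in Z$ represent the functional $\zeta'\mapsto\zeta'(a)$, so that $\zeta(a)=\|\zeta\|^2>0$.

The measure $e=\delta_x-\sum_yw_y(x)\delta_y$ is orthogonal to $Z$, and $e(a)>0$. For small $\eta>0$, the measure $\zeta_0=(\zeta+\eta e)/\|\zeta+\eta e\|$ therefore satisfies $\zeta_0(x)>0$ and
$$\zeta_0(a)=\frac{\|\zeta\|^2+\eta e(a)}{\sqrt{\|\zeta\|^2+\eta^2\|e\|^2}}>\|\zeta\|.$$

Choose $Q_0,Q_1$ with positive rational masses on $S$, such that $Q_0(a)<Q_1(a)$ and $Q_0(y)>Q_1(y)$ for $y\ne a$. Every pair in the restricted balls has overlap at most
$$P_0(a)+1-P_1(a)\le Q_0(a)+1-Q_1(a)+2\theta\|\zeta\|.$$
For small $\theta$, the measures $P_0=Q_0+\theta\zeta_0$ and $P_1=Q_1-\theta\zeta/\|\zeta\|$ belong to the full balls. Their overlap equals $P_0(a)+1-P_1(a)$, which strictly exceeds this bound. Hence $\Lambda>1$.

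**2 is equivalent to 3.** For a finite set $T$ with $|T|\geq2$, let $L$ map a function on $T$ to the measure of total mass zero whose embedding equals that function on $T$, up to a constant. The matrix $L$ is symmetric and positive semidefinite, and its null space consists of the constants. With $L^+$ its pseudoinverse,
$$\|\delta_x-\delta_y\|^2=(\delta_x-\delta_y)^\top L^+(\delta_x-\delta_y).$$
These numbers determine $L$. They are therefore effective resistances exactly when $L$ is a graph Laplacian, that is, when $L_{xy}\le0$ for all $x\ne y$.

The measure $L\mathbf 1_{\{x\}}/L_{xx}$ has mass one at $x$, and its embedding is constant on $S=T\setminus\{x\}$. These are the normal equations for the projection, so $w_y(x)=-L_{xy}/L_{xx}$. ∎

## Appendix D: Proof of Lemma 4

Take $\Phi,\delta$ from (A1). By density, choose $\mathbf f\in\mathcal F^D$ uniformly within $\delta/2$ of $\Phi$. For $|y|<\delta/2$, the map $\mathbf f-y$ has a zero. After rescaling $\mathbf f$, its image contains the closed ball of radius $2$.

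For $y$ in this ball, let $z(y)$ be the lexicographically least point of the compact set $\mathbf f^{-1}(y)$. This defines a Borel map. Let $\chi\geq0$ be a smooth radial function that is positive exactly on $\{|y|<2\}$. Put
$$\Psi(y)=\chi(y)\,k(z(y),\cdot),$$
extended by zero. Since $k$ is bounded, $\Psi\in L^1\cap L^2(\mathbb R^D;\mathcal H)$.

For a unit vector $\omega$, let $\Gamma_\omega(t)=\int_{\omega\cdot y=t}\Psi(y)\,dy$. Fubini's theorem gives $\widehat\Gamma_\omega(\xi)=\widehat\Psi(\xi\omega)$. By polar coordinates and Plancherel's theorem,
$$\int_{S^{D-1}}\int_{\mathbb R}|\xi|^{D-1}\|\widehat\Gamma_\omega(\xi)\|_{\mathcal H}^2\,d\xi\,d\omega=2\int_{\mathbb R^D}\|\widehat\Psi\|_{\mathcal H}^2<\infty.$$
Fix $\omega$ for which the inner integral is finite. Since $\Gamma_\omega$ is bounded and compactly supported, it belongs to $H^{(D-1)/2}(\mathbb R;\mathcal H)$.

The function $a(t)=\int_{\omega\cdot y=t}\chi(y)\,dy$ is smooth and positive on $(-2,2)$. Let $R_t$ be the image under $z$ of the probability density $\chi/a(t)$ on this hyperplane. Put $f=\omega\cdot\mathbf f$. Then $f=t$ holds $R_t$-almost surely.

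Choose $\eta\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. The function $\Gamma=\eta\Gamma_\omega/a$ also belongs to $H^{(D-1)/2}(\mathbb R;\mathcal H)$, and $\Gamma(t)=\mu_{R_t}$ for $|t|\le1$.

By the moment conditions,
$$b(\xi)=|\xi|^{1-D}\Big|\sum_jc_je^{it_j\xi}\Big|^2$$
is bounded and tends to zero as $\xi\to0$. Plancherel's theorem and dominated convergence now give
$$\int_{\mathbb R}\Big\|\sum_jc_j\Gamma(t+t_j\ell)\Big\|_{\mathcal H}^2dt=\frac{\ell^{D-1}}{2\pi}\int_{\mathbb R} b(\ell\xi)|\xi|^{D-1}\|\widehat\Gamma(\xi)\|_{\mathcal H}^2\,d\xi=o(\ell^{D-1}).$$
Restricting the first integral to $[-1/2,1/2]$ proves the lemma. ∎

## Appendix E: Proof of Theorem 3

**Step 1: truncation in the plane.** For $0<\nu\le1/4$, let
$$\|u\|_\nu^2=\int_{\mathbb R^2}(1+|\xi|^{2+2\nu})|\hat u(\xi)|^2d\xi.$$
We claim that an absolute constant $C_0\geq1$ satisfies
$$\|\tau_au\|_\nu\le C_0^\nu\|u\|_\nu\qquad(a\in\mathbb R). \tag{7}$$
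The argument follows the idea of [8], with an interpolation step to track the constant.

For an open set $U\subset\mathbb R$, define a linear operator $T_U$ on $L^2(\mathbb R)$ as follows. On each component $I$ of $U$, let $T_Uv=v-v_I$, where $v_I$ is the mean of $v$ on $I$ if $I$ is bounded, and zero otherwise. Outside $U$, let $T_Uv=0$. This operator is a contraction on $L^2$.

Write
$$G_I(v)=\iint_{I\times I}\frac{|v(x)-v(y)|^2}{|x-y|^{3/2}}\,dx\,dy.$$
For $I=(0,1)$ we have $\int_I|v-v_I|^2\le G_I(v)$, so (A3) gives
$$\int_I|v-v_I|^2\operatorname{dist}(x,\partial I)^{-1/2}dx\le CG_I(v). \tag{8}$$
Scaling extends (8) to all bounded intervals with the same constant. Exhaustion and Fatou's lemma extend it to half-lines.

In $G_{\mathbb R}(T_Uv)$, pairs of points in a common component contribute $\sum_IG_I(v)$. For the remaining pairs, use $|p-q|^2\le2|p|^2+2|q|^2$, the bound
$$\int_{I^c}|x-y|^{-3/2}dy\le4\operatorname{dist}(x,\partial I)^{-1/2}\qquad(x\in I),$$
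and (8). This gives $G_{\mathbb R}(T_Uv)\le CG_{\mathbb R}(v)$, uniformly in $U$.

The form $G_{\mathbb R}(v)$ is a constant multiple of $\int|\xi|^{1/2}|\hat v|^2$. Interpolation between weighted $L^2$ spaces [20] therefore yields
$$\int|\xi|^{2\nu}|\widehat{T_Uv}|^2\le C^{4\nu}\int|\xi|^{2\nu}|\hat v|^2\qquad(v\in H^\nu(\mathbb R)).$$

Now let $u\in H^{1+\nu}(\mathbb R)$ and $U=\{u>a\}$. The derivative $u'$ has mean zero on each bounded component of $U$. Hence $(\tau_au)'=u'\mathbf 1_U=T_Uu'$, and $\tau_a$ multiplies $\int|\xi|^{2+2\nu}|\hat u|^2$ by at most $C^{4\nu}$.

In the plane, apply this on almost every line in a given direction. Then integrate over lines and directions, using $\int_{S^1}|\omega\cdot\xi|^{2+2\nu}d\omega=c_\nu|\xi|^{2+2\nu}$. Together with $|\tau_au|\le|u|$, this proves (7).

Fix $\nu$ so that $M=C_0^\nu$ satisfies $M^2\le1+\epsilon$.

**Step 2: polyhedra.** By (A2), $\mathcal X$ is the inverse limit of polyhedra $Y_j$, $j\geq1$, of dimension at most two. Write $\pi_j:Y_{j+1}\to Y_j$ for the bonding maps and $p_j:\mathcal X\to Y_j$ for the projections. Triangulate successively so that $\pi_j$ maps each simplex affinely into a simplex.

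Identify each simplex affinely with a simplex in $\mathbb R^2$. For a continuous function $u$ on $Y_j$, let $N_j(u)^2$ be the sum, over all simplices, of the least squared $\|\cdot\|_\nu$-norm of an extension from that simplex to $\mathbb R^2$.

The functions with $N_j(u)<\infty$ form a Hilbert space. It contains every function that is affine on each simplex. Its unit ball is bounded and equicontinuous by Sobolev embedding. By (7), $N_j(\tau_au)\le MN_j(u)$.

Choose $\delta_j>0$ so small that $\delta_jN_j(b)^2\le2^{-j}$ whenever $b$ is the pullback to $Y_j$ of a barycentric coordinate on one of $Y_1,\dots,Y_j$. There are finitely many such $b$.

The functions $u_{j+1}-u_j\circ\pi_j$, with $\delta_iN_i(u_i)^2\le1$ for $i=j,j+1$, form an equicontinuous family. Choose a finite net $Z_j\subset Y_{j+1}$ so fine that each of them has supremum norm at most $2^{-j}$ plus its maximum absolute value on $Z_j$.

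**Step 3: the kernel.** Consider the Hilbert space of sequences $u=(u_j)$ for which
$$N(u)^2=\sum_j\delta_jN_j(u_j)^2+\sum_j4^j\sum_{z\in Z_j}|u_{j+1}(z)-u_j(\pi_jz)|^2<\infty.$$
If $N(u)\le1$, then $\|u_{j+1}-u_j\circ\pi_j\|_\infty\le2^{1-j}$. Thus $u_j\circ p_j$ converges to a function $u_\infty$ on $\mathcal X$, uniformly in both the point and $u$. These limits form a bounded, equicontinuous family.

Let $\mathcal H=\{u_\infty:N(u)<\infty\}$, with the quotient norm. Boundedness makes it an RKHS. Equicontinuity makes its kernel continuous.

Each $\tau_a$ is $1$-Lipschitz, so it does not increase the second sum in $N(u)^2$. Hence $\|\tau_aF\|_{\mathcal H}\le M\|F\|_{\mathcal H}$, and so $[f_+]\le M[f]$ on $\mathcal F$.

Let $b$ be a barycentric coordinate on $Y_i$. The sequence equal to zero for $j<i$, and to the pullback of $b$ for $j\ge i$, has finite norm. Thus $b\circ p_i\in\mathcal H$, and such functions separate points. The space $\mathcal F$ is therefore a vector lattice that contains the constants and separates points. By the Stone–Weierstrass theorem it is dense in $C(\mathcal X)$, so the kernel is characteristic.

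Lemma 2 gives $\Lambda\le M^2\le1+\epsilon$. ∎

## Appendix F: Proof of Lemma 5

The proof combines a Whitney-type construction, affine approximation numbers as in Dorronsoro [13], and a stopping rule in the spirit of David and Semmes [14].

Put $\nu=\rho/2$ and $s=d/2+\nu$. A dilation changes only the bandwidth, so we may assume $\mathcal X\subset[0,1]^d$. By (A4), extend $f$ to $\mathbb R^d$ as $F+\text{constant}$, with $\|F\|_{H^s}\le C[f]$.

Let $\mathcal D_j$ be the family of closed dyadic subcubes of $[0,1]^d$ with side $2^{-j}$. For a cube $B$, write $\ell_B$ for its side, $3B$ for its concentric triple, and $B^{(n)}$ for its $n$-th ancestor.

Choose a best uniform affine approximation to $f$ on $3B$. Denote its error by $e_B$ and its gradient by $\gamma_B$. Put $\epsilon_B=e_B/\ell_B$, except at the root, where we put $\epsilon_B=e_B+|\gamma_B|\le C[f]$. Comparing the two approximations on $3B$ gives
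$$|\gamma_B-\gamma_{B^{(1)}}|\le3\epsilon_{B^{(1)}}. \tag{9}$$

**Step 1: the approximation errors.** Let $\beta_B=\ell_B^{1-\nu}\epsilon_B$. Fix $p\ge2$ with $p>d/(2-\nu)$, and let $b_j=(\sum_{B\in\mathcal D_j}\beta_B^p)^{1/p}$. We show that
$$\sum_{j\ge0}b_j^2\le C[f]^2. \tag{10}$$

Write $F=\sum_{i\ge0}F_i$, where $F_0$ contains the frequencies $|\xi|\le1$ and $F_i$ contains those with $2^{i-1}<|\xi|\le2^i$. The numbers $c_i=2^{is}\|F_i\|_2$ satisfy $\sum_ic_i^2\le C[f]^2$.

If $G$ has frequencies $|\xi|\le2^i$, the scaled Sobolev inequality gives
$$\sum_B\|G\|_{L^\infty(3B)}^2\le C2^{id}\|G\|_2^2,$$
where the sum is over all grid cubes of side $2^{-i}$.

Let $j\ge1$. For $i\ge j$, approximate $F_i$ by zero. Its contribution to $b_j$ is at most $C2^{-(i-j)\nu}c_i$.

For $i<j$, use Taylor's formula and apply the last display to $\nabla^2F_i$. Each cube of level $i$ has $2^{(j-i)d}$ descendants of level $j$, so the contribution is at most $C2^{-(j-i)(2-\nu-d/p)}c_i$. Young's convolution inequality proves (10).

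**Step 2: flat cubes.** Put $\kappa=1/(28\sqrt d)$. For $0\le n\le j$, call $B\in\mathcal D_j$ *$n$-flat* if $f$ has a zero in $3B$ and either $n=0$ or
$$\sum_{i<n}\epsilon_{B^{(i)}}<\kappa|\gamma_B|.$$
We claim that any cube is the $n$-th ancestor of at most $C2^{n(d-1)}$ cubes that are $n$-flat.

This is clear for $n=0$. For $n\ge1$, it suffices to count the $n$-flat cubes with a given ancestor $B^{(n-1)}$. Let $\gamma$ be the gradient assigned to that ancestor. By (9), each such $B$ satisfies $0<|\gamma_B|\le2|\gamma|$ and
$$|\gamma_{B^{(i)}}-\gamma|\le6\kappa|\gamma|,\qquad\epsilon_{B^{(i)}}\le2\kappa|\gamma|\qquad(0\le i<n).$$

Take two such cubes $B,\tilde B$, with zeros $x\in3B$ and $\tilde x\in3\tilde B$. Let $i$ be least with $\tilde x\in3B^{(i)}$. Then $i<n$, and minimality gives $\ell_{B^{(i)}}\le2(|x-\tilde x|+\ell_B)$.

Both points are zeros of $f$, so $|\gamma_{B^{(i)}}\cdot(x-\tilde x)|\le2e_{B^{(i)}}$. It follows that
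$$|\gamma\cdot(x-\tilde x)|\le14\kappa|\gamma|\big(|x-\tilde x|+\ell_B\big).$$

Arrange the cubes in columns parallel to a coordinate axis along which $\gamma$ is largest in absolute value. If $B$ and $\tilde B$ share a column, then
$$|\gamma\cdot(x-\tilde x)|\ge|\gamma|\big(|x-\tilde x|/\sqrt d-C\ell_B\big).$$
The two bounds force $|x-\tilde x|\le C\ell_B$. Each of the $2^{(n-1)(d-1)}$ columns thus contains at most $C$ of the cubes, which proves the claim.

**Step 3: oscillation near the zero set.** Let $a_B$ be the oscillation of $f$ on $3B$ if $f$ has a zero there, and let $a_B=0$ otherwise. Then $a_B\le C\ell_B(|\gamma_B|+\epsilon_B)$.

Suppose $B\in\mathcal D_j$ and $f$ has a zero in $3B$. Let $n^*$ be the largest $n\le j$ for which $B$ is $n$-flat. Then
$$|\gamma_B|\le C\sum_{n\le n^*}\epsilon_{B^{(n)}}.$$
For $n^*<j$ this follows from maximality. For $n^*=j$ it follows from (9) and the definition at the root. Since $B$ is $n$-flat for every $n\le n^*$,
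$$\ell_B^{-\nu}a_B\le C\sum_{n=0}^j2^{-n(1-\nu)}\beta_{B^{(n)}}\mathbf 1\{B\text{ is }n\text{-flat}\}. \tag{11}$$

Let $\mathcal W_j=\{B\in\mathcal D_j:3B\cap S\ne\emptyset\}$, so that $|\mathcal W_j|\le4^dN$. Hölder's inequality and Step 2 give
$$\Big(\sum_{B\in\mathcal W_j,\ B\ n\text{-flat}}\beta_{B^{(n)}}^2\Big)^{1/2}\le CN^{\frac12-\frac1p}\min\big(N,2^{n(d-1)}\big)^{1/p}\,b_{j-n}.$$
By (10), (11) and Minkowski's inequality,
$$\Big(\sum_j2^{2j\nu}\sum_{B\in\mathcal W_j}a_B^2\Big)^{1/2}\le C[f]\,N^{\frac12-\frac1p}\sum_{n\ge0}2^{-n(1-\nu)}\min\big(N,2^{n(d-1)}\big)^{1/p}. \tag{12}$$

If $d+\rho\le3$, take $p=2$. The last sum is bounded when $d+\rho<3$, and is $O(\log N)$ when $d+\rho=3$.

If $d+\rho>3$, then $d\ge2$, and we can choose
$$\max\Big(2,\frac d{2-\nu}\Big)<p<\frac{d-1}{1-\nu}.$$
The terms then increase geometrically until $2^{n(d-1)}$ reaches $N$, and decrease geometrically afterwards. Their sum is $O(N^{1/p-(1-\nu)/(d-1)})$.

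In every case, (12) is at most $CE_N[f]$.

**Step 4: the correction.** For $B\in\mathcal W_j$, mollify an indicator function to obtain a smooth $\varphi_B\ge0$ that

- is supported in $3B$ and vanishes on $S$;
- equals one on $\{x\in B:\operatorname{dist}_\infty(x,S)\ge2^{-j-1}\}$;
- has derivatives of each order $r$ bounded by $C_r2^{jr}$.

Put $h_j=\sum_{B\in\mathcal W_j}a_B\varphi_B$ and $h=\sum_jh_j$. Within each level the supports have bounded overlap, so for integers $r\ge0$,
$$\|h_j\|_{H^r}^2\le C_r2^{j(2r-d)}\sum_{B\in\mathcal W_j}a_B^2.$$
By (6) and (12), the series converges in $H^s$, hence uniformly, and $[h]\le CE_N[f]$. Clearly $h\ge0$ and $h=0$ on $S$.

Finally, let $x\in\mathcal X$ with $f(x)<0$. Choose $j\geq0$ with $2^{-j-1}<\operatorname{dist}_\infty(x,S)\le2^{-j}$, and a cube $B\in\mathcal D_j$ containing $x$. Then $3B$ contains a point of $S$, at which $f\ge0$. It therefore contains a zero of $f$, and $h(x)\ge a_B\ge-f(x)$. ∎

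## Appendix G: Proof of Theorem 4

The upper bound follows from Lemmas 2 and 5. For $d+\rho<3$, the lower bound is $\Lambda_m\ge1$. Since $\Lambda_m\geq1$, the other lower bounds for $\rho<2$ need only be proved for large $m$. After a dilation and translation, assume $\mathcal X\supset[-1,1]\times[0,1]^{d-1}$.

For $\rho<2$, put $s=(d+\rho)/2$, and let $R_t$ be uniform on $\{t\}\times[0,1]^{d-1}$. If $F\in H^s(\mathbb R^d)$, then $t\mapsto R_tF$ has $H^s(\mathbb R)$-norm at most $C\|F\|_{H^s}$, by Cauchy–Schwarz and Plancherel's theorem. Fourier inversion and (A4) give
$$\Big\|\sum_jc_jR_{t_j}\Big\|^2\le C\int_{\mathbb R}\Big|\sum_jc_je^{it_j\xi}\Big|^2|\xi|^{-2s}d\xi. \tag{13}$$

**Case 1: $\rho<2$ and $d+\rho>3$.** Fix an integer $r>s$. Let $\ell=1/q$ for an integer $q\ge r$, and define $P,P'$ by (5) with $t=0$. By (13),
$$\|P-P'\|^2\le C\int\min(1,|\ell\xi|)^{2r}|\xi|^{-2s}d\xi\le C\ell^{2s-1}.$$

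Divide each slice into $q^{d-1}$ equal cubes, and draw one uniform point independently from each cube. Since $\|\delta_x-\delta_y\|^2\le C|x-y|^\rho$, the resulting empirical distribution has mean squared MMD error at most $C\ell^\rho/q^{d-1}=C\ell^{2s-1}$.

Replace each slice by a realization with at most this error. Then $P,P'$ become empirical distributions of $m=2^{r-1}q^{d-1}$ points, and still $\|P-P'\|\le C\ell^{s-1/2}$.

Apply (2) to $f(x)=x_1-\ell$. Here $[f]\leq C$ and $P'f_-=2^{1-r}\ell$, so
$$\Lambda_m\ge c\,\ell^{3/2-s}\ge c'\,m^{(d+\rho-3)/(2d-2)}.$$
Monotonicity of $\Lambda_m$ extends the bound to all large $m$.

**Case 2: $\rho<2$ and $d+\rho=3$.** Here $d=2$ and $s=3/2$. Let $J=\lfloor\frac12\log_2m\rfloor$ and $A=\sum_{j=1}^J2^j$, and put
$$P=R_0,\qquad P'=\frac1{2A}\sum_{j=1}^J2^j\big(R_{2^{-j}}+R_{-2^{-j}}\big).$$
The corresponding sum in (13) has absolute value
$$A^{-1}\sum_{j=1}^J2^j\big(1-\cos(2^{-j}\xi)\big)\le CA^{-1}\min(\xi^2,|\xi|,2^J).$$
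Hence $\|P-P'\|\le C\sqrt J/A$. Also $m^{-1/2}\le2/A$.

Choose an odd $\psi\in C_c^\infty(\mathbb R)$ that is nonnegative on $[0,\infty)$ and equals $t$ on $[-1,1]$. Put
$$f(x)=\sum_{i=1}^J2^{-i}\psi(2^ix_1).$$
Multiplying by a fixed cutoff in $x_2$ and applying (6) with $r=2$ shows that $[f]\le C\sqrt J$.

The function $f$ vanishes on $\{x_1=0\}$ and is at most $-j2^{-j}$ on $\{x_1=-2^{-j}\}$ for $1\le j\le J$. Thus $P'f_-\ge J^2/(4A)$. Inequality (3) gives $\Lambda_m\ge cJ$.

**Case 3: $\rho=2$.** Let $x_t=(t,0,\dots,0)$, and take $P=\delta_{x_0}$ and $P'=\frac12(\delta_{x_\ell}+\delta_{x_{-\ell}})$. Expanding the Gaussian kernel gives $\|P-P'\|=O(\ell^2)$.

The fixed function $f=k(x_1,\cdot)-k(x_1,x_0)$ vanishes at $x_0$, and $t\mapsto f(x_t)$ has positive derivative at zero. Hence $P'f_-\ge c\ell$ for small $\ell$. Letting $\ell\downarrow0$ in (2) shows that $\Lambda_2=\infty$. ∎
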